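# THE COST OF A RESTRICTED DOMAIN FOR INERTIAL FORWARD–BACKWARD ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of a sum of two convex functions, one of which has an $L$-Lipschitz gradient only on a closed convex set $Y$ containing the domain of the other. The forward–backward method with projected extrapolation has error at most $2LR^2/k^2$, where $R$ is the initial distance from a minimizer. When $Y$ is the whole space, the optimal leading constant is known to be $1$ instead of $2$. We show that, for general $Y$, the optimal deterministic constant lies strictly between these values. First, we prove a sharp cocoercivity inequality on convex sets, in which a logarithmic mean replaces the usual arithmetic mean. From it we derive a method which, given $L$, uses one feasible gradient and one proximal step per iteration and has leading constant $\frac{21}{25}\log 6<1.506$. Then we prove that, on the cone of nonnegative functions of $L^2(0,1)$, no deterministic first order method has a leading constant below $\frac{160}{157}>1.019$. The exact optimal constant remains open.

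**Key words.** Convex optimization, inertial forward–backward algorithms, cocoercivity, nonnegativity constraints, oracle complexity.

**AMS subject classifications.** 65K05, 90C25, 90C60.

## 1. Introduction

Many models in imaging and statistics lead to the problem

$$\min_{x\in\mathcal H}F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $\mathcal H$ is a Hilbert space and $f,g$ are convex. Often a Lipschitz constant $L$ for $\nabla f$ is available only on a closed convex set $Y\supseteq\operatorname{dom}(g)$. For Poisson data, for example, $Y$ consists of the nonnegative images.

The extrapolated points of FISTA [3] may fall outside $Y$. For this reason, Bonettini, Porta and Ruggiero [5] and Bonettini, Rebegoldi and Ruggiero [6] project them back. With the Euclidean metric, exact computations and steplength $1/L$, their scheme reads

$$y^{(k)}=P_Y\big(x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})\big),\qquad x^{(k+1)}=\operatorname{prox}_{g/L}\big(y^{(k)}-\tfrac1L\nabla f(y^{(k)})\big).\tag{1.2}$$

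For $\beta_k=(k-1)/(k+2)$, their analysis gives

$$F(x^{(k)})-F(x^*)\le (C+o(1))\,\frac{L\|x^{(0)}-x^*\|^2}{k^2}\tag{1.3}$$

with $C=2$. The methods of [1, 16], which remain feasible by taking convex combinations, have guarantees of the same form.

If $Y=\mathcal H$, one can do better. The optimized gradient method [9, 11] attains $C=1$ for $g\equiv0$, OptISTA [10] attains it for general $g$, and no smaller constant is possible [7]. Other optimized composite methods are analyzed in [4, 17]. The guarantees of these methods rest on the inequality [14, Theorem 2.1.5]

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{1.4}$$

Drori [8] showed that (1.4) can fail for a function that is convex and smooth only on a half-plane. He also asked whether the complexity of such functions differs significantly from that of globally smooth ones.

The setting of [6] therefore leaves the optimal constant somewhere in $[1,2]$. The analysis of (1.2) uses only convexity and the descent lemma, both of which hold on any $Y$. This suggests a question which, to our knowledge, has not been considered: is the factor $2$ the price of a restricted domain, so that (1.2) is optimal under its own assumptions?

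We prove that the domain has a price, but a smaller one. In particular:

- we establish a sharp substitute for (1.4) on arbitrary closed convex sets (Theorem 2.1 and Proposition 2.2);
- we give a method with $C=\frac{21}{25}\log6=1.5050\ldots$ under the problem assumptions of [6], when $L$ is known (Corollary 3.4). It needs no projection onto $Y$, and its analysis allows errors in the proximal step;
- we show that every deterministic method has $C\ge\frac{160}{157}$ when $Y$ is the nonnegative cone of $L^2(0,1)$ and $g$ is its indicator function (Theorem 4.1). Here $Y$ and $g$ are known to the method, and only calls to $f$ and $\nabla f$ are counted.

Thus the two complexities in Drori's question differ already in their leading term. Our two bounds do not match.

Several ingredients come from earlier work. The method combines averaging of proximal points, as in [1, 10, 16], with extrapolation of gradients, used for acceleration in [12]. The error criterion is that of [18]. The lower bound uses a resisting oracle [13] and starts from a smoothed maximum of affine functions, as in [7]. Its new element is a nonconvex set of dual weights, designed so that smoothness survives on the cone.

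Section 2 contains the assumptions and the basic inequality. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 lists the remaining questions.

## 2. Problem formulation and preliminaries

### 2.1. Notations

For $\epsilon\ge0$, the $\epsilon$-subdifferential of $g$ at $z\in\operatorname{dom}(g)$ is

$$\partial_\epsilon g(z)=\{s\in\mathcal H:\ g(x)\ge g(z)+\langle s,x-z\rangle-\epsilon\ \ \forall x\in\mathcal H\},$$

and it is empty for other $z$. The indicator function of $Y$ is $\iota_Y$. We write

$$B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

The logarithmic mean of $a,b>0$ is $\Lambda(a,b)=(a-b)/\log(a/b)$, with $\Lambda(a,a)=a$. It satisfies

$$\frac1{\Lambda(a,b)}=\int_0^1\frac{d\tau}{a\tau+b(1-\tau)},\qquad\Lambda(a,b)\le\frac{a+b}2.\tag{2.1}$$

### 2.2. Problem formulation

We suppose that (1.1) has a solution $x^*$, set $F^*=F(x^*)$, and adopt the hypotheses of [6].

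**Assumption 1.**

(i) $g:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous;

(ii) $f$ is convex on a closed convex set $Y\supseteq\operatorname{dom}(g)$ and differentiable at every point of $Y$;

(iii) for some $L>0$, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in Y$.

In particular, $0\le B_f(x,y)\le\frac L2\|x-y\|^2$ for $x,y\in Y$.

### 2.3. A logarithmic mean inequality

If $Y=\mathcal H$, then (1.4) bounds $aB_f(x,y)+bB_f(y,x)$ from below by $\frac{a+b}{2L}\|\nabla f(x)-\nabla f(y)\|^2$. On a general set the mean has to be changed.

**Theorem 2.1.** *Let Assumption 1 hold. For all $a,b>0$, $x,y\in Y$ and $d\in\operatorname{span}(Y-Y)$,*

$$aB_f(x,y)+bB_f(y,x)\ge\langle\nabla f(y)-\nabla f(x),d\rangle-\frac{L}{4\Lambda(a,b)}\|d\|^2.\tag{2.2}$$

*If $\operatorname{span}(Y-Y)$ is dense in $\mathcal H$, it follows that*

$$aB_f(x,y)+bB_f(y,x)\ge\frac{\Lambda(a,b)}L\|\nabla f(x)-\nabla f(y)\|^2.\tag{2.3}$$

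*Proof.* Choose a polytope $K\subseteq Y$ containing $x,y$ and such that $d\in\operatorname{span}(K-K)$. Inequality (2.2) involves only the restriction of $f$ to $K$. In the finite dimensional affine hull of $K$, this restriction is convex with an $L$-Lipschitz gradient.

By continuity, we may take $x,y$ in the relative interior of $K$. By mollification, we may then suppose that the restriction is $C^2$ near the segment $[x,y]$, with Hessian between $0$ and $L\mathcal I$.

Let $h=y-x$, let $H_\tau$ be the Hessian at $x+\tau h$, and set $\pi(\tau)=a\tau+b(1-\tau)$. Taylor's formula gives

$$aB_f(x,y)+bB_f(y,x)=\int_0^1\pi(\tau)\langle H_\tau h,h\rangle\,d\tau .$$

Since $0\preceq H_\tau\preceq L\mathcal I$,

$$\langle H_\tau h,d\rangle\le\pi(\tau)\langle H_\tau h,h\rangle+\frac{\langle H_\tau d,d\rangle}{4\pi(\tau)}\le\pi(\tau)\langle H_\tau h,h\rangle+\frac{L\|d\|^2}{4\pi(\tau)} .$$

Integration and (2.1) yield (2.2). Taking the supremum over $d$ yields (2.3). □

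For $a=b$, (2.3) is the Baillon–Haddad inequality [2], which is known to hold on open convex sets [15]. For unequal weights, the Kullback–Leibler divergence shows that the logarithmic mean cannot be improved.

**Proposition 2.2.** *For any $a>b>0$, (2.3) becomes false if $\Lambda(a,b)$ is replaced by a larger constant, even among sets $Y\subset\mathbb R^2$ with nonempty interior.*

*Proof.* Let $f(z,s)=z\log(z/s)+s-z$ and $Y=\{(z,s):z\ge1,\ s\ge Mz\}$, with $M\ge1$. The Hessian is $z^{-1}(1,-z/s)^T(1,-z/s)$, so we can take $L=1+M^{-2}$. Set $r=a/b$, $x=(1,M)$ and $y=(1,rM)$. Then

$$B_f(x,y)=\log r+\tfrac1r-1,\qquad B_f(y,x)=r-1-\log r,\qquad\|\nabla f(x)-\nabla f(y)\|\ge\log r.$$

The left-hand side of (2.3) equals $(a-b)\log r=\Lambda(a,b)\log^2r$. It remains to let $M\to\infty$. □

## 3. Algorithm and convergence analysis

### 3.1. The proposed algorithm

Since $\Lambda(1,\rho)\to0$ as $\rho\to0$, Theorem 2.1 is useful only if both $B_f(x,y)$ and $B_f(y,x)$ enter the analysis. Algorithm 1 is designed so that they enter with weights $1$ and $\rho$.

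---

**Algorithm 1.** Feasible forward–backward method with gradient extrapolation

Choose $x^{(0)}\in Y$, $\rho\in[0,\frac16]$, $\alpha>0$ and tolerances $\epsilon_k\ge0$. Set $y^{(-1)}=z^{(0)}=x^{(0)}$, $A_{-1}=0$ and $a_0=A_0=1$. For $k\ge1$, define $a_k>0$ and $A_k$ by

$$A_k=A_{k-1}+a_k,\qquad a_k(a_k+1)=2(1-\rho)A_k.\tag{3.1}$$

FOR $k=0,1,2,\dots$

STEP 1. Set $y^{(k)}=\rho\,y^{(k-1)}+\big(1-\rho-\frac{a_k}{A_k}\big)x^{(k)}+\frac{a_k}{A_k}z^{(k)}$.

STEP 2. Set $q^{(k)}=\big(\nabla f(y^{(k)})-\rho\nabla f(y^{(k-1)})\big)/(1-\rho)$.

STEP 3. Compute $z^{(k+1)}$ such that

$$s^{(k)}:=\frac{z^{(k)}-z^{(k+1)}}{\alpha a_k}-q^{(k)}\in\partial_{\epsilon_k}g(z^{(k+1)}).\tag{3.2}$$

STEP 4. Set $x^{(k+1)}=\frac1{A_k}\big(A_{k-1}x^{(k)}+\frac{a_k-1}2z^{(k)}+\frac{a_k+1}2z^{(k+1)}\big)$.

END

---

When $\epsilon_k=0$, Step 3 means $z^{(k+1)}=\operatorname{prox}_{\alpha a_kg}(z^{(k)}-\alpha a_kq^{(k)})$. In general, (3.2) is the criterion certified by the duality gap test of [6, Section 4]. The first iteration is an ordinary forward–backward step, with $y^{(0)}=x^{(0)}$ and $x^{(1)}=z^{(1)}$.

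The parameters are linked by the following condition.

**Assumption 2.** *We have $\alpha L\le1$ and, for all $x,y\in Y$ and $d\in\operatorname{span}(Y-Y)$,*

$$B_f(x,y)+\rho B_f(y,x)\ge\langle\nabla f(y)-\nabla f(x),d\rangle-\frac{\|d\|^2}{2\alpha(1+\rho)}.\tag{3.3}$$

**Remark 3.1.** For $\rho>0$, this condition only restricts the steplength. By Theorem 2.1 and (2.1), it holds with

$$\alpha=\frac1L\cdot\frac{2\Lambda(1,\rho)}{1+\rho}.$$

### 3.2. Convergence analysis

We set $c_k=(a_k-1)/2$ and $\lambda=\rho/(1-\rho)$.

#### 3.2.1. Preliminary lemmas

**Lemma 3.1.** *For every $k\ge1$:*

*(i) $a_k^2=A_{k-1}+(1-2\rho)A_k$ and $a_kc_k=A_{k-1}-\rho A_k$;*

*(ii) $c_k\ge\frac13$, $\ \rho a_{k+1}\le a_k$, $\ \rho c_{k+1}\le c_k$ and $c_{k+1}\le a_k/2$;*

*(iii) $A_{k-1}\ge\frac{1-2\rho}{2(1-\rho)}k^2$, and $A_{k-1}/k^2\to\frac{1-\rho}2$;*

*(iv) $y^{(k)}\in Y$ and $x^{(k)},z^{(k)}\in\operatorname{dom}(g)$.*

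*Proof.* Part (i) follows from (3.1).

By (3.1), $a_1=2(1-\rho)\ge\frac53$ and $\{a_k\}$ is increasing. Moreover,

$$a_k(a_k+1)=a_{k+1}(a_{k+1}+1)-2(1-\rho)a_{k+1}\ge(a_{k+1}-1)a_{k+1},$$

so $a_{k+1}\le a_k+1$. These facts imply (ii).

By the Cauchy–Schwarz inequality and (i), $(\sqrt{A_{k-1}}+\sqrt{A_k})^2\le\frac{2(1-\rho)}{1-2\rho}a_k^2$. Hence

$$\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{a_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}\ge\sqrt{\frac{1-2\rho}{2(1-\rho)}},$$

which, with $A_0=1$, gives the first claim in (iii). Since $a_k/A_k=2(1-\rho)/(a_k+1)\to0$, the same quotient tends to $\sqrt{(1-\rho)/2}$. This gives the second claim.

Finally, $a_k/A_k\le1-\rho$ for $k\ge1$. Steps 1 and 4 are therefore convex combinations, and (iv) follows by induction. □

Replacing $(f,g,\epsilon_k,\alpha)$ by $(\alpha f,\alpha g,\alpha\epsilon_k,1)$ changes neither the iterates nor the validity of Assumption 2. For the rest of this subsection we take $\alpha=1$.

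For $k\ge0$, define the affine functions

$$\ell_k(x)=f(y^{(k)})+\langle\nabla f(y^{(k)}),x-y^{(k)}\rangle,\qquad\mu_k(x)=g(z^{(k+1)})+\langle s^{(k)},x-z^{(k+1)}\rangle-\epsilon_k .$$

Let $m_0=\mu_0$ and $m_k=\rho m_{k-1}+(1-\rho)\mu_k$ for $k\ge1$. By (3.2), $m_k\le g$. Set also

$$p^{(k+1)}=x^{(k+1)}-y^{(k)},\qquad u^{(k)}=(z^{(k+1)}-z^{(k)})/a_k .$$

For $k\ge1$, Steps 1 and 4 and (3.1) give

$$A_ky^{(k)}=A_{k-1}x^{(k)}+a_kz^{(k)}-\rho A_kp^{(k)},\qquad p^{(k+1)}=\rho p^{(k)}+(1-\rho)u^{(k)}.\tag{3.4}$$

Since $q^{(k)}+s^{(k)}=-u^{(k)}$, the vectors $-\nabla(\ell_k+m_k)$ satisfy the same recursion as $p^{(k+1)}$, and both equal $u^{(0)}$ for $k=0$. Therefore

$$\nabla(\ell_k+m_k)=-p^{(k+1)},\qquad k\ge0.\tag{3.5}$$

The quantities $r_k=f(x^*)-\ell_k(x^*)$ and $\gamma_k=g(z^{(k)})-m_{k-1}(z^{(k)})$ are nonnegative. For $k\ge1$, let

$$E_k=A_{k-1}\Big((\ell_{k-1}+g)(x^{(k)})+\tfrac12\|p^{(k)}\|^2-F^*\Big)+\tfrac12\|z^{(k)}-x^*\|^2+c_k\gamma_k+\lambda a_kr_{k-1}.$$

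**Lemma 3.2.** *Let Assumptions 1–2 hold with $\alpha=1$. Then*

$$E_1\le\tfrac12\|x^{(0)}-x^*\|^2+\tfrac32\epsilon_0,\qquad E_{k+1}\le E_k+\tfrac32a_k\epsilon_k\quad\forall k\ge1.$$

*Proof.* From (3.2) with $k=0$,

$$(\ell_0+g)(z^{(1)})+\tfrac12\|p^{(1)}\|^2+\tfrac12\|z^{(1)}-x^*\|^2\le F^*-r_0+\tfrac12\|x^{(0)}-x^*\|^2+\epsilon_0 .$$

The first claim follows because $\gamma_1=\epsilon_0$, $c_1\le\frac12$ and $\lambda a_1=2\rho\le1$.

Now fix $k\ge1$. Write $A=A_{k-1}$, $A_+=A_k$, $z_+=z^{(k+1)}$, and drop the index $k$ from $a_k,c_k,x^{(k)},z^{(k)},p^{(k)},u^{(k)}$. Let $\varphi=\ell_k-\ell_{k-1}$. Step 4 and the convexity of $g$ imply

$$A_+(\ell_k+g)(x^{(k+1)})\le A(\ell_{k-1}+g)(x)+S_1+S_2+S_3,\tag{3.6}$$

where

$$\begin{aligned}
S_1&=a(\ell_k+\lambda\varphi+g)(z_+),\\
S_2&=c\big[(\ell_{k-1}+g)(z)-(\ell_{k-1}+g)(z_+)\big],\\
S_3&=A\varphi(x)-\lambda a\varphi(z_+)+c\big[\varphi(z)-\varphi(z_+)\big].
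\end{aligned}$$

*Estimate of $S_1$.* The affine function $\ell_k+\lambda\varphi$ has gradient $q^{(k)}$, and its value at $x^*$ is $f(x^*)-(1+\lambda)r_k+\lambda r_{k-1}$. Also, $(1+\lambda)a\ge\lambda a_{k+1}$ by Lemma 3.1(ii). Thus (3.2) gives

$$S_1\le aF^*+\lambda ar_{k-1}-\lambda a_{k+1}r_k+\tfrac12\|z-x^*\|^2-\tfrac12\|z_+-x^*\|^2-\tfrac{a^2}2\|u\|^2+a\epsilon_k.\tag{3.7}$$

*Estimate of $S_2$.* Let $\xi=g(z_+)-m_{k-1}(z_+)\ge0$, so that $\gamma_{k+1}=\rho\xi+(1-\rho)\epsilon_k$. By (3.5) and Lemma 3.1(ii),

$$S_2=c(\gamma_k-\xi)+ac\langle p,u\rangle\le c\gamma_k-c_{k+1}\gamma_{k+1}+\tfrac a2\epsilon_k+ac\langle p,u\rangle.\tag{3.8}$$

*Estimate of $S_3$.* The function $\varphi$ is affine and $A-\lambda a=(1+\lambda)A-\lambda A_+$. Hence

$$S_3=(1+\lambda)A\varphi(y^{(k-1)})-\lambda A_+\varphi(y^{(k)})+\langle\nabla\varphi,d\rangle,$$

with $d=Ax-\lambda az_+-ac\,u-(1+\lambda)Ay^{(k-1)}+\lambda A_+y^{(k)}$. Put $X=A-\rho^2A_+$. By (3.4) and Lemma 3.1(i),

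$$d=\big((1+\lambda)A-\lambda\rho A_+\big)p-(\lambda a^2+ac)u=\frac X{1-\rho}(p-u).$$

Next, $\varphi(y^{(k-1)})=-B_f(y^{(k-1)},y^{(k)})$ and $\varphi(y^{(k)})=B_f(y^{(k)},y^{(k-1)})\ge0$. Since $A_+\ge A$ and $p-u\in\operatorname{span}(Y-Y)$, inequality (3.3) yields

$$\begin{aligned}(1-\rho)S_3&\le-A\big[B_f(y^{(k-1)},y^{(k)})+\rho B_f(y^{(k)},y^{(k-1)})\big]+X\langle\nabla\varphi,p-u\rangle\\&\le\frac{X^2}{2(1+\rho)A}\|p-u\|^2 .\end{aligned}$$

As $0\le ac\le X\le(1-\rho^2)A$, we obtain

$$S_3\le\tfrac X2\|p-u\|^2.\tag{3.9}$$

Finally, expanding the second relation in (3.4) and using Lemma 3.1(i), we find

$$\tfrac{A_+}2\|p^{(k+1)}\|^2=\tfrac A2\|p\|^2+\tfrac{a^2}2\|u\|^2-ac\langle p,u\rangle-\tfrac X2\|p-u\|^2.\tag{3.10}$$

Adding (3.6) and (3.10) and inserting (3.7)–(3.9) proves the second claim. □

#### 3.2.2. The convergence rate

**Theorem 3.3.** *Let Assumptions 1–2 hold. For all $k\ge1$, Algorithm 1 satisfies*

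$$F(x^{(k)})-F^*\le\frac1{A_{k-1}}\left(\frac{\|x^{(0)}-x^*\|^2}{2\alpha}+\frac32\sum_{i=0}^{k-1}a_i\epsilon_i\right).$$

*Proof.* Rescale so that $\alpha=1$, and hence $L\le1$. The descent lemma gives $f(x^{(k)})\le\ell_{k-1}(x^{(k)})+\frac12\|p^{(k)}\|^2$, so $E_k\ge A_{k-1}(F(x^{(k)})-F^*)$. Apply Lemma 3.2 and undo the scaling. □

**Corollary 3.4.** *Let Assumption 1 hold and take $\rho=\frac16$, $\alpha=10/(7L\log6)$ and $\epsilon_k\equiv0$. Then, for $k\ge1$,*

$$F(x^{(k)})-F^*\le C_k\frac{L\|x^{(0)}-x^*\|^2}{k^2},$$

*where the numbers $C_k$ do not depend on the problem and satisfy*

$$C_k\le\tfrac78\log6<1.568,\qquad\lim_{k\to\infty}C_k=\tfrac{21}{25}\log6<1.506 .$$

*Proof.* This is the steplength of Remark 3.1. Theorem 3.3 gives the bound with $C_k=7k^2\log6/(20A_{k-1})$, and Lemma 3.1(iii) completes the proof. □

**Remark 3.2.** Suppose that $f$ is convex with $L$-Lipschitz gradient on all of $\mathcal H$. Then (1.4) gives Assumption 2 with $\rho=0$ and $\alpha=1/L$. With exact proximal steps, the error is at most $L\|x^{(0)}-x^*\|^2/k^2$. This recovers the leading constant of [10] with all gradients evaluated in $Y$. The loss proved in the next section is therefore due to the weaker smoothness assumption, and not to the feasibility of the queries.

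## 4. A lower bound for nonnegativity constraints

In this section $\mathcal H=L^2(0,1)$, $Y=\{x:x\ge0\text{ a.e.}\}$ and $g=\iota_Y$.

A *deterministic method with $N$ calls* chooses $y^{(1)},\dots,y^{(N)}\in Y$, receives $f$ and $\nabla f$ at each of them, and outputs $y^{(N+1)}\in Y$. Each point may be an arbitrary function of the previous answers. In particular, projections onto $Y$ in any metric are free.

Let $\mathcal R_N$ be the infimum, over these methods, of the worst-case error $F(y^{(N+1)})-F^*$. The worst case is taken over all $f$ that satisfy Assumption 1 with $L=1$ and have a minimizer on $Y$ of norm at most $1$. By scaling, the corresponding value for a constant $L$ and a radius $R$ is $LR^2\mathcal R_N$.

**Theorem 4.1.** *We have*

$$\frac{160}{157}\le\liminf_{N\to\infty}N^2\mathcal R_N\le\limsup_{N\to\infty}N^2\mathcal R_N\le\frac{21}{25}\log6 .$$

The last inequality is Corollary 3.4 with $x^{(0)}=0$. The rest of the section proves the first.

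### 4.1. A family of test functions

Fix an even integer $n$ and $\sigma\in(0,\frac1{200}]$. Starting from $v_0=\frac14$, define for odd $i$

$$\begin{gathered}\kappa_i=\kappa_{i+1}=v_{i-1}(1+v_{i-1}),\\ v_i=v_{i-1}-\big(\tfrac{77}{80}+2\sigma\big)\kappa_i^2,\qquad v_{i+1}=v_i-(1+2\sigma)\kappa_i^2.\end{gathered}\tag{4.1}$$

With $\omega=\frac{157}{80}+4\sigma<2$, we have $v_{i+1}=v_{i-1}\big(1-\omega v_{i-1}(1+v_{i-1})^2\big)$. Hence the $v_j$ are positive and decrease to zero, and $1/v_{i+1}-1/v_{i-1}\to\omega$. Consequently,

$$nv_n\to2/\omega.\tag{4.2}$$

A test function is specified by two objects:

- an orthonormal system $e_1,\dots,e_n$ with $|e_{i+1}|=e_i$ a.e. for every odd $i$, so that $e_i\pm e_{i+1}\in Y$;
- a set $\mathcal M\subseteq\{1,3,\dots,n-1\}$ of *marked* indices.

For $w\in\mathbb R^k$ and $i\le k\le n$, write

$$P_i(w)=\sum_{j<i}w_j,\qquad T_i(w)=1-P_i(w)-w_i,\qquad t_i(w)=\min\{P_i(w),w_i\}.$$

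Let $W_k$ be the set of all $w\in\mathbb R^k_{\ge0}$ such that $T_k(w)\ge0$ and

$$9t_i(w)\le w_i+56\,T_i(w)\qquad\text{for all }i\in\mathcal M,\ i\le k.\tag{4.3}$$

Considering the two terms of the minimum separately, we see that (4.3) is equivalent to

$$T_i(w)\ge\psi(P_i(w)),\qquad\psi(P)=\min\Big\{\frac{1-P}8,\frac{10P-1}{55}\Big\}.\tag{4.4}$$

The function $\psi$ is affine on each side of $\frac7{15}$, where it attains its maximum $\frac1{15}$. It is nonpositive on $[0,\frac1{10}]$. The set $W_k$ contains $0$ and is a finite union of polytopes, but it need not be convex.

Set $h_j(x)=v_{j-1}-\sigma\kappa_j^2-\kappa_j\langle x,e_j\rangle$ and

$$J_k(w;x)=\sum_{j\le k}\Big(w_jh_j(x)-\tfrac12\kappa_j^2w_j^2\Big)+\sum_{i\in\mathcal M,\ i\le k}\kappa_i^2\Big(\tfrac3{80}w_i+\tfrac1{10}t_i(w)\Big).$$

This is affine in $x$ and strictly concave in $w$. The test function is

$$f(x)=\max_{w\in W_n}J_n(w;x).\tag{4.5}$$

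It is finite and convex on $\mathcal H$, and every maximizer $w$ gives a subgradient $-\sum_j\kappa_jw_je_j$.

If $\mathcal M=\emptyset$, then $f$ is the Moreau envelope of $\max\{0,h_1,\dots,h_n\}$. Marking $i$ forces weight that passes from earlier indices to $i$ to make a detour through later ones. The next lemma shows that this creates no kink on $Y$.

**Lemma 4.2.** *For every $x\in Y$, the maximizer in (4.5) is unique.*

*Proof.* Write $J=J_n(\cdot\,;x)$ and suppose that $w'\ne w''$ are maximizers. By strict concavity, no point of the open segment between them belongs to $W_n$. By (4.4), there must be a marked $i$ for which $P_i(w')$ and $P_i(w'')$ lie strictly on opposite sides of $\frac7{15}$. Take the largest such $i$, and choose $\tau\in(0,1)$ so that $\bar w=(1-\tau)w'+\tau w''$ satisfies $P_i(\bar w)=\frac7{15}$.

The constraints with marked index $j>i$ are affine along the segment, so they hold at $\bar w$. Those with $j<i$ hold because $T_j(\bar w)\ge\frac8{15}$. Hence the constraint with index $i$ fails, which means that

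$$T_i(\bar w)=\tfrac1{15}-\mu,\qquad\bar w_i=\tfrac7{15}+\mu\qquad\text{for some }\mu>0 .$$

Let $\tilde w$ be obtained from $\bar w$ by moving the amount $\mu$ from coordinate $i$ to coordinate $i+1$. Then $T_i(\tilde w)=\frac1{15}$ and $t_i(\tilde w)=\frac7{15}$. For every other marked $j$, the values $P_j$, $w_j$ and $T_j$ are unchanged. Thus $\tilde w\in W_n$.

The function $\tilde J=J-\frac1{10}\kappa_i^2t_i$ is strictly concave. Applying (4.3) to $w'$ and $w''$, we get

$$\begin{aligned}f(x)&<\tilde J(\bar w)+\frac{\kappa_i^2}{10}\big((1-\tau)t_i(w')+\tau t_i(w'')\big)\\&\le\tilde J(\bar w)+\frac{\kappa_i^2}{90}\big(\bar w_i+56T_i(\bar w)\big)=\tilde J(\bar w)+\frac{\kappa_i^2}{10}t_i(\tilde w)-\frac{11}{18}\kappa_i^2\mu .\end{aligned}$$

On the other hand, (4.1) gives

$$\tilde J(\tilde w)-\tilde J(\bar w)=\mu\kappa_i\langle x,e_i-e_{i+1}\rangle+\mu\kappa_i^2\big(\bar w_i-\mu-\bar w_{i+1}-1-2\sigma\big).$$

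The inner product is nonnegative because $x\in Y$. Moreover, $\bar w_{i+1}\le T_i(\bar w)<\frac1{15}$. The difference is therefore at least $-(\frac35+2\sigma)\kappa_i^2\mu$, and

$$J(\tilde w)-f(x)>\Big(\frac{11}{18}-\frac35-2\sigma\Big)\kappa_i^2\mu>0,$$

a contradiction. □

**Proposition 4.3.** *The function (4.5) satisfies Assumption 1 with $L=1$. The point $x^*=e_1+\dots+e_n$ minimizes it on $Y$, with $f(x^*)=0$ and $\|x^*\|^2=n$.*

*Proof.* The function $f$ depends on finitely many coordinates. By Lemma 4.2 and Danskin's theorem, it is differentiable at each $x\in Y$, with $\nabla f(x)=-\sum_j\kappa_jw_j(x)e_j$, where $w(x)$ is the maximizer. Uniqueness and the compactness of $W_n$ make $w(\cdot)$ continuous on $Y$.

Fix $x\in Y$ and write $W_n$ as a finite union of polytopes. If $x'\in Y$ is close enough to $x$, every one of these polytopes that contains $w(x')$ also contains $w(x)$. Strong concavity on such a polytope gives

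$$J_n(w(x');x)\le J_n(w(x);x)-\tfrac12\|\nabla f(x)-\nabla f(x')\|^2,$$

and the same inequality with $x$ and $x'$ exchanged. Their sum is

$$\|\nabla f(x)-\nabla f(x')\|^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle .$$

Hence $\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|$ for $x'\in Y$ near $x$.

Given a segment $\{x_\tau:\tau\in[0,1]\}\subset Y$, take the largest $\tau$ such that $\|\nabla f(x_\tau)-\nabla f(x_0)\|\le\|x_\tau-x_0\|$. The local estimate forces $\tau=1$. Thus $\nabla f$ is $1$-Lipschitz on $Y$.

Finally, $f\ge0$ because $0\in W_n$, and $x^*\in Y$. For odd $i$ and $j\in\{i,i+1\}$,

$$h_j(x^*)+\tfrac{11}{80}\kappa_j^2\le v_{i-1}^2\Big(\tfrac{11}{80}(1+v_{i-1})^2-1\Big)\le0 .$$

Since $t_i(w)\le w_i$, it follows that $f(x^*)\le0$. □

### 4.2. Construction of the oracle

We now show that the $k$-th call can be answered using only $e_1,\dots,e_k$ and the marks up to $k$. Define

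$$G_k(w;y)=J_k(w;y)+v_kT_k(w).$$

We call $\hat w$ a *full maximizer* at stage $k$ if it maximizes $G_k(\cdot\,;y)$ on $W_k$ and $T_k(\hat w)=0$.

**Lemma 4.4.** *Suppose that $|\langle y,e_j\rangle|\le\sigma\kappa_j$ for all $j>k$, and let $\hat w$ be a full maximizer at stage $k$. Then*

$$f(y)=J_k(\hat w;y)\ge v_k,\qquad-\sum_{j\le k}\kappa_j\hat w_je_j\in\partial f(y).\tag{4.6}$$

*Proof.* Let $w\in W_n$. Its truncation to the first $j$ coordinates belongs to $W_j$; denote by $G_j$ the value of $G_j(\cdot\,;y)$ there. For $j>k$ we have $h_j(y)\le v_{j-1}$ and $T_{j-1}=w_j+T_j$, so

$$G_j-G_{j-1}\le-\tfrac12\kappa_j^2w_j^2-(v_{j-1}-v_j)T_j+\begin{cases}\frac{11}{80}\kappa_j^2w_j,&j\in\mathcal M,\\0,&j\notin\mathcal M.\end{cases}$$

We claim that the right-hand side is nonpositive. Only marked $j$ need attention. If $w_j\le7T_j$, the claim follows from $v_{j-1}-v_j\ge\frac{77}{80}\kappa_j^2$. If $w_j>7T_j$, then (4.3) forces $P_j<w_j$. Since $P_j+w_j+T_j=1$, this gives $w_j>\frac7{15}$, and therefore $\frac12w_j^2\ge\frac{11}{80}w_j$.

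Consequently,

$$J_n(w;y)\le G_n\le G_k\le G_k(\hat w;y)=J_k(\hat w;y).$$

The vector $(\hat w,0,\dots,0)$ belongs to $W_n$ and attains this bound, so it is a maximizer in (4.5). Lastly, $G_k(\hat w;y)\ge G_k(0;y)=v_k$. □

**Lemma 4.5.** *Let $e_1,\dots,e_k$ and the marks below $k$ be given, and suppose that $|\langle y,e_k\rangle|\le\sigma\kappa_k$. Then we can decide whether to mark $k$, marking it only if it is odd, so that a full maximizer at stage $k$ exists.*

*Proof.* Write $w=(u,s)\in\mathbb R^{k-1}\times\mathbb R$ and $|u|=\sum_ju_j$. Let $d_k=\frac{77}{80}$ for odd $k$ and $d_k=1$ for even $k$. By (4.1), $h_k(y)-v_k=(d_k+\theta)\kappa_k^2$ for some $\theta\ge0$.

First leave $k$ unmarked. Then

$$G_k(w;y)=\Phi(u)+\kappa_k^2\big((d_k+\theta)s-\tfrac12s^2\big),\qquad\Phi(u)=J_{k-1}(u;y)+v_k(1-|u|),$$

where $\Phi$ is concave and $J_0=0$. Let $(u^0,s^0)$ be a maximizer on $W_k$. If $|u^0|+s^0=1$, we are done.

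Otherwise $s^0$ can be increased without leaving $W_k$, so $1>s^0\ge d_k+\theta$. Thus $k$ is odd and $|u^0|<\frac3{80}$. All constraints (4.4) are strict at $(u^0,s^0)$, since $T_i\ge s^0>\frac1{15}$ for $i<k$. Hence $u^0$ is a local, and therefore global, maximizer of $\Phi$ on $\mathbb R^{k-1}_{\ge0}$.

In this case we mark $k$. The objective becomes

$$G_k(w;y)=\Phi(u)+\kappa_k^2\Big[(1+\theta)s-\tfrac12s^2+\tfrac1{10}\min\{|u|,s\}\Big].$$

Let $(\hat u,\hat s)$ maximize it on the simplex $\{u\ge0,\ s\ge0,\ |u|+s\le1\}$, which contains $W_k$. The bracket is strictly increasing in $s\in[0,1]$, so $\hat s=1-|\hat u|$. On the face $s=1-P$, with $P=|u|$, the bracket equals

$$\tfrac12+\theta(1-P)-\tfrac12P^2+\tfrac1{10}\min\{P,1-P\},$$

which is strictly decreasing for $P\ge\frac1{10}$.

If $|\hat u|>\frac1{10}$, a small move of $\hat u$ towards $u^0$ within this face would increase the bracket without decreasing $\Phi$. Therefore $|\hat u|\le\frac1{10}$. Now (4.4) holds for $i=k$ because $\psi(|\hat u|)\le0$, and for $i<k$ because $T_i\ge\frac9{10}$. So $(\hat u,\hat s)$ belongs to $W_k$ and is a full maximizer. □

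*Proof of Theorem 4.1.* Let $n\in\{N+1,N+2\}$ be even. By scaling, it suffices to consider an arbitrary deterministic method for problems with $L=1$ and radius $\sqrt n$. We treat its output $y^{(N+1)}$ as one more query, and repeat it as $y^{(n)}$ if $n=N+2$.

After seeing $y^{(k)}$, we choose $e_k$ as follows. Here $\chi_S$ equals $1$ on $S$ and $0$ elsewhere.

- If $k$ is odd, take an interval $S\subset(\frac{k-1}n,\frac{k+1}n)$ so short that $\|y^{(j)}\chi_S\|\le\sigma\kappa_k$ for all $j\le k$. Set $e_k=|S|^{-1/2}\chi_S$.
- If $k$ is even, let $S$ be the interval of the previous stage. Slide a subinterval of length $|S|/2$ from the left half of $S$ to the right half. By continuity, some position $S'$ satisfies $\int_{S'}y^{(k)}=\frac12\int_Sy^{(k)}$. Set $e_k=|S|^{-1/2}(2\chi_{S'}-\chi_S)$, so that $\langle y^{(k)},e_k\rangle=0$.

We then decide the mark of $k$ by Lemma 4.5, and answer with the value and the vector in (4.6).

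The resulting system is orthonormal, satisfies $|e_{i+1}|=e_i$ for odd $i$, and has $|\langle y^{(k)},e_j\rangle|\le\sigma\kappa_j$ whenever $j\ge k$. By Proposition 4.3, the final function (4.5) is admissible and has minimum $0$. By Lemma 4.4, all the answers were its true values and gradients, and

$$f(y^{(N+1)})\ge v_{N+1}\ge v_n .$$

Hence $n\mathcal R_N\ge v_n$, and (4.2) gives $\liminf N^2\mathcal R_N\ge2/\omega$. Letting $\sigma\to0$ completes the proof. □

**Remark 4.1.** Lemmas 4.4 and 4.5 do not require $y\in Y$. The lower bound therefore persists if queries outside $Y$ are allowed and are answered with the function value and a subgradient chosen by the oracle.

## 5. Conclusions and future work

When $\nabla f$ is Lipschitz continuous only on a closed convex set containing $\operatorname{dom}(g)$, the leading constant $2$ of projected extrapolation can be lowered to $\frac{21}{25}\log6$, still with one gradient and one proximal step per iteration. No deterministic method can lower it to $1$, even if the nonsmooth term is just a nonnegativity constraint in $L^2(0,1)$.

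We have not determined the optimal constant, and we do not expect either bound in Theorem 4.1 to be sharp. The marks in the lower bound depend on the queries, so the argument does not cover randomized methods. Finally, Algorithm 1 uses a known $L$ and a fixed inner product. It remains to be seen whether its gain is compatible with the backtracking and variable metric techniques of [6].
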